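# Learning nonsingular phylogenies by medians of three

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Mossel and Roch that nonsingular phylogenies can be PAC-learned in polynomial time. The proof does not reconstruct the topology. An entrywise median of three matrices gives the joint law of any two hidden states, wherever they lie in the tree, and the Chow–Liu algorithm does the rest. The same argument covers hidden Markov models and removes the assumption that the determinants are bounded away from 1.

## 1. Introduction

This paper is about learning a Markov model on an unknown tree from samples taken at its leaves.

In evolutionary biology the leaves are living species, the internal vertices are their ancestors, and a sample is one site of a set of aligned sequences. When the internal vertices form a path, the model is a hidden Markov model. In both cases one wants to find, in polynomial time, a model whose leaf distribution is close to the true one.

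Cryan, Goldberg and Goldberg [8] solved this problem for two states; see [6] for better bounds in the symmetric case. With more states, Mossel and Roch [14] showed that it is at least as hard as learning parity with noise. Their main theorem is that it becomes tractable when the determinants of the transition matrices are bounded away from 0 and 1 in absolute value. The related literature falls into three groups.

- *Recovering the tree.* The proof in [14] begins by invoking the short-quartet theory of Erdős, Steel, Székely and Warnow [9], applied to Steel's log-determinant distance [17]. Later alternatives include recursive grouping [5] and its spectral version [1].
- *Recovering the matrices.* Chang [4] showed how an eigendecomposition identifies the hidden state between three leaves. Finite-sample versions appear in [14] and [2]. In [11] such decompositions are interleaved with recursive grouping and then aligned.
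- *Recovering only probabilities.* The algorithms of [10, 15] avoid estimating the transition matrices. They assume that the tree is known, and they do not output a Markov model.

The shortest account of the theorem that we know is the exposition in Moitra's book [13]. Like the original, it first finds the tree from quartets and then decomposes three-leaf marginals.

Our contribution is to remove the first stage. The three leaves of a triple lie in different directions from the vertex where their paths meet, and any other vertex lies in just one of these directions. So of three natural formulas for the joint law of the two vertices, at least two are correct, and their median is correct without any knowledge of the tree. This supplies all pairwise marginals of the observed and hidden variables, which is the input required by the classical algorithm of Chow and Liu [7].

Section 2 describes the algorithm and Section 3 analyzes it.

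### 1.1. Definitions and results

Let $\mathcal C=\{1,\dots,k\}$, with $k\ge2$. A *Markov model* on a tree with root $r$ is a family $X=(X_v)$ of $\mathcal C$-valued random variables such that

$$
\mathbb P[X=x]=\pi_r(x_r)\prod_{(u,v)}P^{uv}_{x_ux_v}.
$$

The product is over edges directed away from $r$, and each $P^{uv}$ is a stochastic matrix. We write $\pi_v$ for the law of $X_v$.

A *phylogenetic tree* is a Markov model on a tree with leaf set $[n]$ whose internal vertices all have degree 3. It is a *caterpillar* if these vertices form a path. We assume $n\ge3$, since otherwise the empirical distribution solves the problem.

As in [14], an algorithm *PAC-learns* a class of phylogenetic trees if the following holds for every member of the class and all $\varepsilon,\delta\in(0,1)$. Given independent samples of $(X_a)_{a\in[n]}$, it outputs a phylogenetic tree whose leaf distribution is, with probability at least $1-\delta$, within total variation distance $\varepsilon$ of the true one.

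**Theorem 1.** *Fix $\beta,\kappa_\pi>0$. The phylogenetic trees with $|\det P^{uv}|>\beta$ on every edge, and $\pi_v(i)>n^{-\kappa_\pi}$ for all $v$ and $i$, can be PAC-learned in time $\mathrm{poly}(n,k,1/\varepsilon,1/\delta)$.*

This contains both parts of Theorem 1 of [14], which assume in addition either that $|\det P^{uv}|<1-n^{-\kappa_\beta}$ on every edge or that the topology is given. Removing the upper bound is the second open problem listed in that paper. We also obtain its theorem on hidden Markov models.

**Theorem 2.** *For caterpillars, Theorem 1 remains true with $\beta$ replaced by $n^{-\phi}$, for any fixed $\phi>0$.*

### 1.2. Doing without the topology

The proof has three ingredients: Chang's decomposition, the median identity (Lemma 1) and the Chow–Liu algorithm. All three are proved below. There is no tree metric, no quartet test and no procedure for assembling quartets. Nor is there any partition into subtrees or matching of hidden labels.

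The median identity, and the resulting reduction to a fully observed problem, are the parts we believe to be new. The other ideas come from earlier work.

- Representing a hidden vertex by a triple of leaves goes back at least to Pearl and Tarsi [16].
- The use of nearby leaves comes from [9]. The singular-value condition in Theorem 3 below is the correlation condition of [1].
- Random weights to separate eigenvalues, inversion of the matrices leading to nearby leaves, and the final coupling are all used in [14], where the tree is known by that stage.
- Lemma 7 is a crude form of the standard analysis of the Chow–Liu algorithm; see [3] for sharp bounds. Spanning trees also appear in [5, 11], but there they span the observed variables, and hidden vertices are inserted afterward by distance tests.

Under the hypotheses of Theorem 1 the topology need not be identifiable, and our output may have a different one. The Appendix, which the theorems do not need, shows that under the extra hypotheses of [14] the same estimates also give the true tree and its matrices.

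## 2. Overview of the algorithm

We write $\|\cdot\|$ for the Euclidean operator norm and $\sigma_{\min}$ for the least singular value. For any two vertices $u,v$, possibly equal, let

$$
F_{uv}(i,j)=\mathbb P[X_u=i,X_v=j],\qquad P^{uv}_{ij}=\mathbb P[X_v=j\mid X_u=i].
$$

Conditional laws given null events are chosen arbitrarily. Comparison with the Frobenius norm gives $\|F_{uv}\|\le1$ and $\|P^{uv}\|\le\sqrt k$. If $v$ lies on the path from $u$ to $w$, endpoints included, the Markov property gives

$$
F_{uw}=F_{uv}P^{vw}=(P^{vu})^T\operatorname{diag}(\pi_v)P^{vw}. \tag{1}
$$

### 2.1. Chang's decomposition

A *triple* is a set $t=\{a,b,c\}$ of three leaves. Its *center* is the vertex $v$ whose removal puts them in three different components. The triple is *$\gamma$-good*, where $\gamma>0$, if $F_{ab}$, $F_{bc}$ and $F_{ca}$ all have $\sigma_{\min}\ge\gamma$.

For such a triple, (1) shows that $\pi_v$ is positive and that

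$$
(P^{vb})^{-1}=F_{ab}^{-1}F_{av},\qquad \|(P^{vb})^{-1}\|\le1/\gamma. \tag{2}
$$

The same holds with $a,b,c$ permuted.

Put $F^z_{abc}(x,y)=\mathbb P[X_a=x,X_b=y,X_c=z]$. The three leaves are independent given $X_v$, so

$$
F^z_{abc}=(P^{va})^T\operatorname{diag}(\pi_v)\operatorname{diag}(P^{vc}_{\cdot z})P^{vb}.
$$

For $g\in\mathbb R^k$ and $\lambda=P^{vc}g$, it follows that

$$
M:=F_{ab}^{-1}\sum_z g_zF^z_{abc}=(P^{vb})^{-1}\operatorname{diag}(\lambda)P^{vb}. \tag{3}
$$

If the $\lambda_i$ are distinct, the eigenprojections of $M$ are $E_i=(P^{vb})^{-1}e_ie_i^TP^{vb}$, where $e_i$ is the $i$th coordinate vector. Multiplying out,

$$
(F^z_{abc}E_i)(x,y)=\pi_v(i)P^{va}_{ix}P^{vb}_{iy}P^{vc}_{iz}
=\mathbb P[X_a=x,X_b=y,X_c=z,X_v=i]. \tag{4}
$$

The marginals of (4) include $F_{av}$, $F_{bv}$ and $F_{cv}$. By (2), one eigendecomposition therefore gives all three inverses $(P^{va})^{-1}$, $(P^{vb})^{-1}$ and $(P^{vc})^{-1}$, up to a common renaming of the states at $v$.

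### 2.2. Medians of three

Let $\operatorname{med}$ denote the entrywise median of three real matrices.

**Lemma 1** (Median identity). *Let $t$ be a $\gamma$-good triple with center $v$. For every vertex $w$,*

$$
F_{wv}=\operatorname*{med}_{a\in t}\,F_{wa}(P^{va})^{-1}.
$$

*Proof.* The vertex $w$ belongs to at most one of the three components left by removing $v$. So for at least two leaves $a\in t$, the path from $w$ to $a$ contains $v$. For these leaves, (1) gives $F_{wa}(P^{va})^{-1}=F_{wv}$. When two of three numbers agree, their common value is the median. □

We use the lemma twice. Taking $w$ to be a leaf gives the joint law of any leaf and any center. With these in hand, taking $w$ to be a center gives the joint law of any two centers.

### 2.3. Reduction to a fully observed model

Suppose we have a collection of good triples such that every internal vertex is the center of at least one of them. Suppose also that $\lambda$ has distinct entries for each triple. Let $S$ consist of the leaves and these triples.

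For a leaf $a$, put $Y_a=X_a$. For a triple $t$ with center $v$, let $Y_t$ be $X_v$ with its states renamed $1,\dots,k$ in increasing order of the $\lambda_i$. We extend the notation $\pi_s,F_{st},P^{st}$ to these variables, and put $G_{at}=(P^{ta})^{-1}$ for $a\in t$. Renaming states only permutes rows and columns, so Lemma 1 becomes

$$
F_{st}=\operatorname*{med}_{a\in t}\,F_{sa}G_{at}\qquad\text{for all }s\in S\text{ and all triples }t\in S. \tag{5}
$$

Many triples may share a center and name its states differently. We never need to detect this.

**Lemma 2** (Duplicates). *The family $Y=(Y_s)_{s\in S}$ is a Markov model on some tree with vertex set $S$.*

*Proof.* Choose one triple for each internal vertex, and join the chosen triples and the leaves as in the true tree. Attach every other triple to the chosen triple with the same center, by an edge carrying the appropriate permutation matrix. □

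We now state the algorithm. Its inputs include rational numbers $\gamma,\varepsilon,\delta\in(0,1)$. Let $R$ be the least power of 2 such that

$$
R\ge\frac{4kn^3}{\gamma\varepsilon\delta},
$$

and let $\eta=R^{-K}$, where the integer $K$ is a large absolute constant. Hats denote estimates, and $I(F)$ is the mutual information of a joint law $F$.

> **Algorithm MedianTree**
>
> 1. Draw $R^4/\eta^2$ samples. Form the empirical matrices $\hat F_{ab}$ (including $a=b$) and $\hat F^z_{abc}$. Keep each triple whose three matrices $\hat F_{ab},\hat F_{bc},\hat F_{ca}$ have $\sigma_{\min}\ge\gamma/2$. Let $S$ consist of the leaves and the kept triples.
>
> 2. Draw $g$ uniformly from $\{1,\dots,R^3\}^k$. For each kept triple $t$, form $\hat M$ by (3) and list its eigenprojections $\hat E_i$ in increasing order of eigenvalue. Use (4) and (2) to compute $\hat G_{at}$ for each $a\in t$.
>
> 3. Set $\hat F_{st}=\operatorname{med}_{a\in t}\hat F_{sa}\hat G_{at}$ and $\hat F_{ts}=\hat F_{st}^T$. Do this first for every leaf $s$ and kept triple $t$, and then once for each pair of distinct kept triples. Afterward, replace negative entries by 0 and rescale each matrix to total mass 1.
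>
> 4. Find a maximum spanning tree on $S$ for the weights $I(\hat F_{st})$. Root it at the vertex 1, with the empirical law of $X_1$. On each directed edge $(s,t)$, obtain $\hat P^{st}$ by normalizing the rows of $\hat F_{st}$, taking the uniform law for a zero row.
>
> 5. Rewrite this model as a phylogenetic tree and output it.

Step 5 is routine. Attach to each $a\in[n]$ a new leaf by an identity matrix, and move the label $a$ to it. Make the new leaf 1 the root. Delete unlabeled leaves until none remain, and suppress vertices of degree 2 by multiplying their two matrices. Finally, split each vertex of degree greater than 3 into vertices of degree 3 joined by identity matrices. None of these operations changes the joint law of the labeled variables.

## 3. Error analysis

Both theorems are consequences of the following one.

**Theorem 3.** *Suppose that every internal vertex of a phylogenetic tree is the center of a $\gamma$-good triple. With probability at least $1-\delta$, MedianTree outputs a phylogenetic tree whose leaf distribution is within total variation distance $\varepsilon$ of the true one. Its running time is $\mathrm{poly}(n,k,1/\gamma,1/\varepsilon,1/\delta)$.*

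*Proof of Theorems 1 and 2.* Consider one of the three branches at an internal vertex. If its nearest leaf is at distance $h$ from that vertex, the branch contains at least $2^{h-1}$ leaves. So every internal vertex is the center of a triple of leaves within distance $\ell=1+\log_2n$ of it. In a caterpillar we may take $\ell=2$.

The minors of a stochastic matrix $P$ have absolute value at most 1, by Hadamard's inequality. Hence $\|P^{-1}\|\le k/|\det P|$ by Cramer's rule.

Let $u,w$ be vertices at distance at most $2\ell$, and let $v$ be the vertex of their path nearest the root. Then $P^{vu}$ and $P^{vw}$ are products of edge matrices, with at most $2\ell$ factors in all. By (1),

$$
\sigma_{\min}(F_{uw})\ge k^{-2}n^{-\kappa_\pi}\beta^{2\ell}. \tag{6}
$$

The right side is inverse polynomial in $n$ and $k$, both for constant $\beta$ with $\ell=1+\log_2n$ and for $\beta=n^{-\phi}$ with $\ell=2$. Round it down to a power of 2, call the result $\gamma$, and apply Theorem 3. □

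It remains to prove Theorem 3. Call a matrix *moderate* if its norm is at most $R^C$, and write $\hat U\approx U$ if $\|\hat U-U\|\le R^C\eta$. Here $C$ denotes an absolute constant that may change between occurrences but does not depend on $K$. All assertions hold once $K$ exceeds an absolute constant.

Since $k\le R$, the relation $\approx$ can be checked entry by entry. It is preserved by:

- sums of $R^{O(1)}$ terms;
- the product of two moderate matrices;
- entrywise medians, since moving three numbers by at most $x$ moves their median by at most $x$;
- inversion, when the exact inverse is moderate.

The last rule is the Neumann-series bound: if $\|U^{-1}\|\,\|\hat U-U\|\le1/2$, then $\hat U$ is invertible and $\|\hat U^{-1}-U^{-1}\|\le2\|U^{-1}\|^2\|\hat U-U\|$. We nest these rules only to a bounded depth, independent of $n$ and $k$.

### 3.1. Stability of the spectral step

**Lemma 3** (Sampling). *With probability at least $1-\delta/2$, we have $\hat F_{ab}\approx F_{ab}$ and $\hat F^z_{abc}\approx F^z_{abc}$ throughout Step 1, every $\gamma$-good triple is kept, and every kept triple is $(1/R)$-good.*

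*Proof.* There are at most $R^3$ events $\{X_a=x,X_b=y,X_c=z\}$, allowing repeated leaves. By Chebyshev's inequality, each empirical frequency is off by more than $\eta$ with probability at most $1/(4R^4)$. So with probability at least $1-\delta/2$, every matrix has error at most $k\eta\le\gamma/4$ in norm. Its least singular value then moves by at most $\gamma/4$. Since $\gamma/4\ge1/R$, the claims follow. □

Fix samples for which this holds. By (2), $\|G_{at}\|\le R$ for every kept triple $t$ and every $a\in t$.

**Lemma 4** (Eigenvalue gaps). *With probability at least $1-\delta/2$ over $g$, every kept triple has $|\lambda_i-\lambda_j|\ge R^{-2}$ for all $i\ne j$.*

*Proof.* We have $\lambda_i-\lambda_j=p\cdot g$, where $p=(P^{vc})^T(e_i-e_j)$. By (2), $p$ has Euclidean length at least $1/R$, so $|p_z|\ge R^{-2}$ for some $z$. Given the other coordinates of $g$, at most two of the $R^3$ values of $g_z$ make $|p\cdot g|<R^{-2}$. A union bound over at most $\binom n3\binom k2\le R^2/12$ cases gives failure probability at most $1/(6R)\le\delta/2$. □

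Fix such a $g$. The variables $Y_s$ of Section 2.3 are now defined, and the rest of the argument is deterministic. For each kept triple, index the states so that $\lambda_1<\dots<\lambda_k$.

**Lemma 5** (Eigenprojections). *For every kept triple $t$, the matrix $\hat M$ has $k$ distinct real eigenvalues, and $\hat E_i\approx E_i$ for all $i$. Consequently $\hat G_{at}\approx G_{at}$ for all $a\in t$.*

*Proof.* We use the Riesz formula [12]. If a circle $\Gamma$ avoids the eigenvalues of a matrix $A$, then

$$
\frac1{2\pi\sqrt{-1}}\oint_\Gamma(\zeta-A)^{-1}\,d\zeta
$$

is the spectral projection for the eigenvalues inside $\Gamma$. Its trace is their number, counted with algebraic multiplicity.

Let $\Gamma_i$ have center $\lambda_i$ and radius $R^{-2}/3$. By (2), (3) and Lemma 4,

$$
\|(\zeta-M)^{-1}\|\le R\cdot3R^2\cdot\sqrt k\qquad(\zeta\in\Gamma_i).
$$

Lemma 3 gives $\hat M\approx M$. The inversion rule then gives $(\zeta-\hat M)^{-1}\approx(\zeta-M)^{-1}$ uniformly on $\Gamma_i$. Integrating, the projection $Q_i$ of $\hat M$ associated with $\Gamma_i$ satisfies $Q_i\approx E_i$.

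The trace of $Q_i$ is an integer and is $\approx1$, so it equals 1. Each of the $k$ disjoint discs thus contains exactly one eigenvalue of $\hat M$. That eigenvalue is real, because $\hat M$ is real and the disc is invariant under conjugation. Hence $Q_i=\hat E_i$.

Finally, (4) and (2) express $G_{at}$ through sums and products of moderate matrices that we have already approximated. □

### 3.2. From pairs to the whole distribution

**Lemma 6** (Pairwise laws). *After Step 3, $\hat F_{st}\approx F_{st}$ for all distinct $s,t\in S$.*

*Proof.* For two leaves this is Lemma 3. By (5) and Lemma 5, the product and median rules extend it first to a leaf and a triple, and then to two triples. Replacing negative entries by 0 does not increase any entry's error. The total mass is then $\approx1$, so rescaling preserves the conclusion. □

Thus every $\hat F_{st}$ is a probability distribution with

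$$
\sum_{i,j}|\hat F_{st}(i,j)-F_{st}(i,j)|\le\xi,\qquad\text{where }\xi=R^C\eta\le1.
$$

Let $N=|S|\le R$, let $\mu$ be the law of $Y$, and let $\hat\mu$ be the law built in Step 4.

**Lemma 7** (Chow–Liu). *We have $d_{\mathrm{TV}}(\mu,\hat\mu)\le k\sqrt{3N}\,\xi^{1/4}+N\xi$.*

*Proof.* For a rooted spanning tree $\mathcal S$ on $S$, let $\mu_{\mathcal S}$ be the Markov model with the true root law and the true matrices $P^{st}$. Its one-vertex marginals are the $\pi_s$. Write $H$ for entropy and $D$ for relative entropy, with natural logarithms. Expanding the logarithm of $\mu_{\mathcal S}$ gives

$$
D(\mu\,\|\,\mu_{\mathcal S})=\sum_{s\in S}H(Y_s)-H(Y)-\sum_{(s,t)\in\mathcal S}I(F_{st}). \tag{7}
$$

By Lemma 2, the right side vanishes for some spanning tree.

The function $f(x)=-x\ln x$ has $\int_0^1f'(x)^2dx=1$, so $|f(x)-f(y)|\le|x-y|^{1/2}$ on $[0,1]$ by Cauchy–Schwarz. A mutual information is a signed sum of $k^2+2k\le2k^2$ values of $f$. Each weight in Step 4 is therefore within $3k^2\sqrt\xi$ of the true one, even allowing a rounding error of $\eta$.

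The tree $\mathcal S$ chosen in Step 4 maximizes the estimated weight, so (7) is at most $6Nk^2\sqrt\xi$ for this tree. Pinsker's inequality $d_{\mathrm{TV}}\le\sqrt{D/2}$ gives

$$
d_{\mathrm{TV}}(\mu,\mu_{\mathcal S})\le k\sqrt{3N}\,\xi^{1/4}.
$$

Now generate $\mu_{\mathcal S}$ and $\hat\mu$ one vertex at a time from the root, coupling each step optimally as long as they agree. They disagree at the root with probability at most $\xi$. For an edge $(s,t)$, let $q_i$ be the $i$th row sum of $\hat F_{st}$. The first disagreement occurs at $t$ with probability at most

$$
\frac12\sum_{i,j}\pi_s(i)\,|P^{st}_{ij}-\hat P^{st}_{ij}|
\le\frac12\sum_{i,j}|F_{st}(i,j)-\hat F_{st}(i,j)|+\frac12\sum_i|q_i-\pi_s(i)|\le\xi.
$$

Hence $d_{\mathrm{TV}}(\mu_{\mathcal S},\hat\mu)\le N\xi$. □

*Proof of Theorem 3.* The events of Lemmas 3 and 4 both hold with probability at least $1-\delta$. For a large enough absolute constant $K$, the bound in Lemma 7 is then at most $1/R<\varepsilon$. Passing to the marginal on $[n]$ cannot increase total variation distance, and Step 5 preserves that marginal.

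The algorithm uses $R^{O(1)}$ samples and rational operations on numbers of polynomial length, apart from the logarithms and eigenprojections. These are needed only to accuracy $\eta$, which the estimates above absorb. For the eigenprojections, compute the roots $\hat\lambda_i$ of the characteristic polynomial of $\hat M$ and use

$$
\hat E_i=\prod_{j\ne i}\frac{\hat M-\hat\lambda_j}{\hat\lambda_i-\hat\lambda_j}.
$$

The roots are at least $R^{-2}/3$ apart, so polynomially many bits suffice. If one of the two events fails and a step is undefined or exceeds its time bound, the algorithm stops with an arbitrary output. □

## 4. Concluding remarks

- The determinant and marginal hypotheses enter only through (6). Theorem 3 therefore also applies to models with very small determinants, provided that every internal vertex has a well-conditioned triple.
- We have not optimized the polynomial. In particular, the algorithm may keep on the order of $n^3$ triples to represent $n-2$ vertices.
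- Singular models are not covered, so the theorem of [8] for arbitrary two-state models does not follow from our argument.

## Appendix: Recovering the true tree

**Proposition 1.** *In the setting of Theorem 1, suppose that either the topology is given, or $|\det P^{uv}|\le1-\beta'$ on every edge, where $\beta'=n^{-\kappa_\beta}$ for a fixed $\kappa_\beta>0$. Then Theorem 1 holds with an output that also has the true topology and, after renaming the internal states, transition matrices within $\varepsilon$ of the true ones. Here both models are rooted at leaf 1.*

*Proof.* Run Steps 1–3 with the same $\gamma$ as before. In the second case, first enlarge $R$ so that also $R\ge1/\beta'$. Work on the events of Lemmas 3 and 4.

It is enough to select one kept triple for each internal vertex and to find the true edges among these triples and the leaves. On that tree, define $\hat P^{st}$ as in Step 4. Since $\pi_s(i)\ge\gamma$, Lemma 6 gives $\hat P^{st}\approx P^{st}$, and the coupling in Lemma 7 bounds the total variation error by $N\xi$. If the topology is given, the selection is immediate.

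Otherwise, consider Steel's distance [17],

$$
d(u,v)=-\ln|\det F_{uv}|+\frac12\sum_i\ln\big(\pi_u(i)\pi_v(i)\big)
=-\frac12\ln|\det P^{uv}\det P^{vu}|.
$$

It is unaffected by renaming states, vanishes when $u=v$, and is additive along paths by (1). Each edge has length at least $\beta'/2$.

For distinct $s,t\in S$, compute $\hat d(s,t)$ from $\hat F_{st}$ and its marginals if $\sigma_{\min}(\hat F_{st})\ge\gamma/2$. Otherwise put $\hat d(s,t)=\infty$. By (6), the estimate is finite whenever $s$ and $t$ represent equal or adjacent vertices. Since $\ln|\det F|$ is the sum of the logarithms of the singular values of $F$, every finite estimate satisfies $\hat d\approx d$. In particular, its error is less than $\beta'/8$.

Thus $s$ and $t$ represent the same vertex exactly when $\hat d(s,t)<\beta'/4$. Retain one representative of each vertex. For a nonadjacent pair, $d$ exceeds the length of each edge on the connecting path by at least $\beta'/2$. So $\hat d$ is strictly larger on that pair than on each of those edges, and no minimum spanning tree for $\hat d$ uses the pair. The minimum spanning tree is therefore the true tree. □
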